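# Scale-Invariant Color Refinement for Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

How much color refinement shrinks a convex program depends on the units in which the program is written. We remove this dependence. For every smooth convex program, one run of a modified refinement algorithm gives an exact convex reduction with no more variables and no more constraints than color refinement leaves after *any* rescaling. A rescaling may multiply constraints by constants and apply an invertible affine map to each variable, except that free variables are not translated. For polynomial programs of size $M$ and degree $d$, the algorithm takes $O(M\log^2M)$ arithmetic operations when $d$ is fixed, and $O(d^2M\log^2M)$ with randomization. To our knowledge, this is new even for linear programs.

We also treat nonlinear changes of individual variables. For analytic data and analytic changes, we prove that a unique coarsest reduction of this kind exists through each base point, though we give no running time. Nonlinear changes gain nothing over affine ones for linear programs (keeping the origin of each free variable fixed), or for positive definite quadratic objectives in free variables.

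**Keywords:** color refinement, convex optimization, dimension reduction, scaling, LP folding

## Contents

1. Introduction
2. Preliminaries
3. Methods
4. Future Work
5. Conclusion

## 1 Introduction

We study programs in $n$ variables with $m$ constraints,

$$\begin{aligned}&\text{minimize } F(x)\\&\text{subject to } G_i(x)\le b_i\quad(1\le i\le m),\\&\qquad\qquad\ \ l\le x\le u,\end{aligned}$$

where $F$ and the $G_i$ are smooth and convex. Affine equality constraints and infinite bounds are also allowed.

Color refinement merges variables and constraints that play the same role, without changing the optimal value. Grohe, Kersting, Mladenov and Selman [4] introduced this reduction for linear programs (LPs), and commercial solvers now use it (see [6]). It was extended to quadratic objectives in [8], and to smooth convex programs by Zhu [11] and by Zhu and Chen [12].

The reduction is fragile. Multiplying one constraint by 2 leaves the feasible set unchanged but can destroy the coloring. Normalizing row norms does not repair this, since rows of one color share their block sums but need not share their norms. Zhu [11, Section 5] normalizes bounds, linear costs and nonzero right-hand sides. He leaves open how to scale the remaining constraints, how to scale variables in favor of equitability, how to retain sparsity, and what non-affine transformations can achieve. He also asks for refinement algorithms that handle non-polynomial data or avoid exponential dependence on the degree.

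The strongest guarantee we know is due to van der Hulst [6]. For LPs, his algorithm finds the best reduction obtainable by complementing variables and negating rows, which corresponds to scale factors $\pm1$. Weight-equitable partitions [1] allow other factors, but the weights are fixed before the partition is sought.

We allow arbitrary real scale factors and arbitrary smooth convex data, and we keep a near-linear operation count for polynomial data of fixed degree. The idea is to postpone the choice of units. A variable or constraint remains uncolored while its partial derivative in the Lagrangian vanishes. When that derivative first becomes nonzero, it determines the only useful scale. An index for which this never happens needs no scale, because it can be deleted.

Several ingredients have precedents. Centering the bounds appears in [6]. Normalizing by a first nonzero value resembles weight pushing in automata minimization [3], and Permenter and Parrilo [9] grow a minimal invariant subspace from the problem data. The running time uses Hopcroft's halving argument [5] and random signatures, which are also used for LP folding in [2].

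Section 2 fixes notation. Section 3 states and proves the results. Section 4 lists open questions, and Section 5 concludes. The work is theoretical and reports no experiments.

## 2 Preliminaries

### 2.1 Reduction Colorings

Let $E$ be the set of all $N=n+m$ variable and constraint indices. A variable $j$ has the closed interval $I_j=[l_j,u_j]\cap\mathbb R$, where $l_j<u_j$. It is *free* if $I_j=\mathbb R$. The functions $F,G_i$ are convex on the box $X=\prod_jI_j$ and continuously differentiable near it. "Analytic" will always mean real analytic on a neighborhood of the domain.

A constraint $i$ has a multiplier $y_i\in I_i$, where $I_i=[0,\infty)$ for an inequality and $I_i=\mathbb R$ for an equality. With $w=(x,y)$, the Lagrangian is

$$H(w)=F(x)+\sum_iy_i\bigl(G_i(x)-b_i\bigr).$$

A *color* is a nonempty subset of $E$ containing only variables or only constraints. A partition of $E$ into colors is a *reduction coloring* if:

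- $I_e$ is constant on each color;
- $\nabla H(w)$ is constant on each color whenever $w\in\prod_eI_e$ is.

Comparing coefficients of the multipliers recovers the definition in [11], with its conditions on $G_i$ and $b_i$ merged into one condition on $G_i-b_i$. In particular, the equitable partitions of [4, 8] and the tensor-equitable partitions of [11] are reduction colorings. The definition makes sense without convexity.

### 2.2 Changes of Variables

A map between closed intervals is *regular* if it is a $C^1$ bijection with nowhere vanishing derivative.

A *reparametrization* substitutes $x_j=\varphi_j(\tilde x_j)$, where $\varphi_j$ is a regular map onto $I_j$. It also multiplies constraint $i$ by a constant $r_i\ne0$, positive for an inequality. In the Lagrangian, this is the substitution $y_i=r_i\tilde y_i$.

A reparametrization is *anchored* if $\varphi_j(0)=0$ for every free variable. A *rescaling* is an anchored reparametrization in which every $\varphi_j$ is affine. If no variable is free, anchoring is no restriction.

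The *center* $o\in X$ is defined as follows: $o_j$ is the midpoint of $I_j$ if $I_j$ is bounded, its endpoint if it is a half-line, and $0$ if $j$ is free.

## 3 Methods

### 3.1 Foldings and Main Theorems

Fix a base point $p\in X$, and put $p_i=0$ for each constraint $i$.

**Definition.** A *chart through $p$* consists of:

- a family $\mathcal C$ of disjoint colors, which need not cover $E$;
- a closed interval $J_C\ni0$ for each color $C$;
- a regular map $\varphi_e:J_C\to I_e$ with $\varphi_e(0)=p_e$ for each $e\in C$, required to be linear when $e$ is a constraint.

The chart is *affine* if each $\varphi_e(t)=p_e+a_et$ for some *slope* $a_e$. It is *analytic* if each $\varphi_e$ is analytic.

For $z\in\prod_CJ_C$, define the *lift* $w(z)=(x(z),y(z))$ and the *signatures* $\sigma_e$ by

$$\begin{array}{lll}
w_e(z)=\varphi_e(z_C),&\quad\sigma_e(z)=\varphi_e'(z_C)\,\partial_eH(w(z))&\quad\text{if }e\in C,\\[2pt]
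w_e(z)=p_e,&\quad\sigma_e(z)=\partial_eH(w(z))&\quad\text{if }e\text{ is uncolored.}
\end{array}$$

**Definition.** A chart is a *folding* if indices of the same color have the same signature, as functions of $z$, and uncolored indices have signature zero.

The *reduced problem* of a folding has one variable $z_T\in J_T$ for each variable color $T$. It minimizes $F(x(z))$ subject to one original constraint from each constraint color, evaluated at $x(z)$. Thus uncolored variables are fixed and uncolored constraints are dropped.

**Definition.** Let $(\mathcal C,\varphi)$ and $(\mathcal D,\psi)$ be charts through $p$. The first is *coarser* if every $C\in\mathcal C$ is a union of colors $D\in\mathcal D$, and for each such $D$ the map

$$\theta_D=\psi_e^{-1}\circ\varphi_e$$

is independent of $e\in D$.

A coarser chart has no more variable colors and no more constraint colors. Two charts that are each coarser than the other differ only by one change of parameter per color. Uniqueness below is meant up to such changes.

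**Theorem 1 (Reduction).** *For any folding, the original and reduced problems have the same optimal value. The lift sends reduced optima to original optima, and there is a map $\pi$ sending original optima to reduced optima. Every local minimum of the reduced problem is global. For an affine folding, the reduced problem is convex.*

**Theorem 2 (Optimality over all rescalings).** *Every smooth convex program has a unique coarsest affine folding through each $p\in X$, and Algorithm 1 returns it. For $p=o$, it has no more variable colors and no more constraint colors than any reduction coloring of any rescaling of the program.*

For polynomial data, let $M$ be $N$ plus the total number of monomials in $F,G_1,\dots,G_m$. An *operation* is an exact arithmetic operation, a comparison, a memory access or a random draw.

**Theorem 3 (Complexity).** *The folding of Theorem 2 can be computed:*

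1. *deterministically in $2^{O(d)}M\log^2M$ operations, for polynomial data of degree at most $d$;*
2. *with probability at least $1-\delta$ in $O(d^2M\log^2M)$ operations for the same data, using random integers no larger than $\lceil 2dN^2/\delta\rceil$;*
3. *with probability one from at most $2k+2$ exact evaluations of $\nabla H$, for analytic data, where $k$ is the number of colors returned.*

Bit complexity is treated separately in Proposition 1.

**Theorem 4 (Nonlinear changes).** *If the data are analytic, there is a unique coarsest analytic folding through each $p\in X$. Suppose also that $p$ is the unique minimizer of $F$ on $X$, or that every variable has exactly one finite bound and $p=o$. Then this folding has no more variable colors and no more constraint colors than any reduction coloring of any analytic reparametrization.*

**Theorem 5 (When affine changes suffice).**

1. *For an LP, every reduction coloring of an anchored reparametrization is a reduction coloring of a rescaling.*
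2. *Suppose all variables are free and $F(x)=\frac12(x-p)^\top Q(x-p)$ with $Q$ positive definite. Then every reduction coloring of a reparametrization, anchored or not, is the set of colors of an affine folding through $p$.*

In these two cases, Algorithm 1 therefore matches or beats the stated nonlinear changes too, when started at $o$ and at $p$ respectively.

**Example 3.1 (Hidden units).** Let $A_1,A_2,A_3$ be $q\times q$ matrices whose row and column sums are all 1. Let $R,D$ be positive diagonal matrices, and consider

$$\text{minimize }\mathbf 1^\top x\quad\text{subject to}\quad R(A_1Dv-A_2x)\le0,\quad -A_3Dv\le-\mathbf 1,\quad x,v\ge0.$$

Give the four blocks of indices the slopes $1$ on $x$, $1/D_{jj}$ on $v$, $1/R_{ii}$ on the first constraints, and $1$ on the second constraints. This is a folding with two variables and two constraints, so Algorithm 1 does at least as well without being told $R$ or $D$.

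Normalizing costs, bounds and right-hand sides reveals neither matrix. If $A_2=I$ and $R_{ii}=i$, ordinary color refinement separates all the $x_j$ by their column sums.

**Example 3.2 (A nonlinear folding).** Minimize $\sum_jx_j^{\,j}$ subject to $-\sum_jj\log x_j\le-1$ and $x\ge\mathbf 1$. The maps $\varphi_j(t)=(1+t)^{1/j}$ give a folding with one variable color.

In an affine folding through $o=\mathbf 1$, every variable is colored, since $\partial_jF(o)\neq0$. At multiplier zero, the signature of $x_j$ is a polynomial of degree $j-1$. Hence $n$ variable colors are needed.

### 3.2 Proof of Reduction Theorem

For a constraint color $S$, write $\varphi_i(t)=a_it$. The common signature is

$$h_S(z)=a_i\bigl(G_i(x(z))-b_i\bigr)\qquad(i\in S).$$

Since $I_i/a_i=J_S$, either all constraints in $S$ are equalities, or all are inequalities and the $a_i$ have one sign. In the second case we may assume $a_i>0$, by negating $z_S$.

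The constraints in $S$ therefore hold or fail together at $x(z)$. Uncolored constraints hold with equality, because their signatures vanish. So the lift preserves feasibility, and it preserves the objective by definition.

For the other direction, put $\Phi_S=\sum_{i\in S}a_i(G_i-b_i)$. Then

$$\partial_jH(w(z))=\partial_jF(x(z))+\sum_Sz_S\,\partial_j\Phi_S(x(z)).$$

Compare coefficients of the $z_S$ in the folding conditions. If $\Phi$ is $F$ or one of the $\Phi_S$, we obtain functions $\kappa_T$ such that

$$\partial_j\Phi(x(z))=\begin{cases}\kappa_T(z)/\varphi_j'(z_T)&\text{if }j\in T,\\0&\text{if }j\text{ is uncolored.}\end{cases}\tag{1}$$

Given $x\in X$ and a variable color $T$, let $s_j=\varphi_j^{-1}(x_j)$. The quantity $(x_j-\varphi_j(t))/\varphi_j'(t)$ has the sign of $s_j-t$. By the intermediate value theorem, there is a $t=\pi_T(x)$ between $\min_{j\in T}s_j$ and $\max_{j\in T}s_j$ with

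$$\sum_{j\in T}\frac{x_j-\varphi_j(t)}{\varphi_j'(t)}=0.\tag{2}$$

For an affine folding, $\pi_T(x)$ is just the mean of the $s_j$.

Let $\hat x$ be the lift of $\pi(x)$. Equations (1) and (2) give $\nabla\Phi(\hat x)^\top(x-\hat x)=0$. Convexity yields

$$\Phi(\hat x)\le\Phi(x),\tag{3}$$

with equality when $\Phi$ is affine. Since $\Phi_S(\hat x)=|S|\,h_S(\pi(x))$, the map $\pi$ preserves feasibility and does not increase the objective. The claims about optimal values and optima follow.

Now suppose $z$ is feasible but not optimal, and choose a feasible $x^*$ with $F(x^*)<F(x(z))$. For $0<\varepsilon<1$, the point $\pi\bigl((1-\varepsilon)x(z)+\varepsilon x^*\bigr)$ is feasible and strictly better than $z$. It tends to $z$ as $\varepsilon\to0$, because every $s_j$ tends to $z_T$. So $z$ is not a local minimum.

Finally, affine substitution preserves convexity. This proves Theorem 1. □

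The next lemma relates foldings to the colorings they must compete with.

**Lemma 1.** *After a shift of its variable parameters, a reduction coloring of a reparametrization is a folding in which every index is colored. It can be taken through $o$ if the reparametrization is a rescaling, or if every variable has exactly one finite bound. It can be taken through the minimizer of $F$ on $X$ if that minimizer is unique.*

*Proof.* The transformed Lagrangian is $H\circ\varphi$, with partial derivatives $\varphi_e'\,\partial_eH$. At color-constant points these are the signatures. Shifting the variable parameters thus gives a folding through any lifted point $x(z)$.

A rescaling maps midpoints to midpoints and endpoints to endpoints, and it fixes $0$ for free variables. Hence $\varphi_j^{-1}(o_j)$ is constant on colors, and $o$ is a lifted point. Any regular map between half-lines also preserves the endpoint. A unique minimizer of $F$ is a lifted point by (3). □

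### 3.3 Role of Each Condition

**Uncolored indices.** Leaving indices uncolored can reduce a program much further than any rescaling does. Consider

$$\text{minimize }\sum_jx_j\quad\text{subject to}\quad-\sum_jx_j\le-1,\quad x_i-x_{i+1}\le0\ \ (1\le i<n),\quad x\ge0.$$

One folding has a single variable color and leaves the ordering constraints uncolored. In contrast, every rescaling needs $n$ variable colors.

To see this, take an affine folding through $0$ that colors every index, with positive constraint slopes. The signatures at $z=0$ force the slopes to be constant on each variable color. They also put the first constraint in a color of its own.

Suppose $j<j'$ share a color $T$, and let $S$ be the color of ordering constraint $j$. By (1), the vector

$$g=\sum_{i\in S}a_i(\mathbf e_i-\mathbf e_{i+1})$$

is constant on variable colors. It is nonzero by linear independence.

If $j+1\in T$, then $h_S=0$, so each constraint in $S$ joins two variables of one color. Then $g$ sums to zero on every color and must vanish, a contradiction.

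Hence $j+1$ lies in a color $T'\ne T$, and each $i\in S$ has $i\in T$ and $i+1\in T'$. Now $g_{j'}=g_j>0$, so $j'<n$ and $j'+1\in T'$. Repeating the argument with $j+1$ and $j'+1$ eventually contradicts $j'<n$.

**Anchoring.** Competing with all translations of free variables would require solving linear systems. Every positive definite $Q$ has a vector $v>0$ with

$$v_j(Qv)_j=1\quad\text{for all }j.\tag{4}$$

This classical scaling [7] is obtained by minimizing $\frac12v^\top Qv-\sum_j\log v_j$.

For the unconstrained objective $\frac12x^\top Qx-c^\top x$, the substitution $x_j=(Q^{-1}c)_j+v_j\tilde x_j$ therefore admits a single color. An exact affine reduction to at most one variable supplies a line through $Q^{-1}c$. One line search then solves $Qx=c$.

### 3.4 Scale-Invariant Color Refinement

A *normalizer* $\ell$ assigns a nonzero number to each nonzero signature, with $\ell(c\sigma)=c\,\ell(\sigma)$ for $c\ne0$. For polynomials we use the first nonzero coefficient in a fixed order. In general, one may evaluate at a point where the signature is nonzero, using the same point for proportional signatures. The normalizer may change between rounds.

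> **Algorithm 1** Scale-invariant color refinement through $p$
>
> Start with every index uncolored.
>
> **repeat**
>
> 1. Compute the signatures $\sigma_e$ of the current affine chart.
> 2. *Split.* Partition each color by $\sigma_e$, keeping all slopes.
> 3. *Activate.* For every uncolored $e$ with $\sigma_e\ne0$, set $a_e=1/\ell(\sigma_e)$. Group these indices into new colors by
> $$\bigl(\text{variable or constraint},\ \ (I_e-p_e)/a_e,\ \ a_e\sigma_e\bigr).$$
>
> **until** nothing changes.

Steps 2 and 3 both use the signatures computed in step 1. In the first round, these are the numbers $\partial_eH(p)$. That round therefore normalizes nonzero costs and right-hand sides, as proposed in [11]. Later rounds determine the scales that this leaves open.

Every round except the last increases the number of colors. So there are at most $k+1$ rounds, where $k\le N$ is the final number of colors. The stopping condition says exactly that the chart is a folding.

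### 3.5 Time Complexity

*Proof of Theorem 3.* We implement Algorithm 1, whose optimality is proved in Section 3.6.

**Part 1.** Give each color an indeterminate. When a color splits, a part containing more than half its indices keeps the indeterminate. All other parts, and all newly activated colors, receive fresh ones. Each index receives a fresh indeterminate at most $1+\log_2N$ times.

The polynomial $H$ has at most $M$ monomials, each of degree at most $d+1$. After the first round, we revisit a monomial only when one of its indices has received a fresh indeterminate. This gives $O(dM\log M)$ visits in total. Each visit changes at most $d+1$ partial derivatives.

Let $w^{\mathrm{old}}$ be the lift used in the previous round, and put

$$\Delta_e=\partial_eH(w)-\partial_eH(w^{\mathrm{old}}).$$

By steps 2 and 3, $a_e\partial_eH(w^{\mathrm{old}})$ is constant on each current color, and $\partial_eH(w^{\mathrm{old}})=0$ for each uncolored $e$. We may therefore split by $a_e\Delta_e$ and activate using $\Delta_e$.

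Only indices occurring in a revisited monomial need inspection. Within a color, the part with $\Delta_e=0$ is found by removing the other parts. We enumerate it only if it receives a fresh indeterminate.

Each visit contributes $2^{O(d)}$ terms to the increments. We sort and collect the terms of each $\Delta_e$, and then merge sort the resulting lists lexicographically. A round with $L$ terms costs $O(dL\log(L+2))$ operations. Summing over rounds gives $2^{O(d)}M\log^2M$.

**Part 2.** Let $K=\lceil2dN^2/\delta\rceil$. Replace each indeterminate, when it is created, by two independent uniform elements $\zeta^1_C,\zeta^2_C$ of $\{1,\dots,K\}$. Maintain the two resulting numerical lifts $w^1,w^2$ and the gradient of $H$ at both.

Split by $a_e\partial_eH(w^1)$. Activate $e$ when $\partial_eH(w^1)\ne0$, with $a_e=1/\partial_eH(w^1)$. In step 3, use $a_e\partial_eH(w^2)$ in place of $a_e\sigma_e$.

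Prefix and suffix products give the gradient of a monomial in $O(d)$ operations. There are $O(d^2M\log M)$ updates in total, and sorting adds a factor $O(\log M)$. No monomial is expanded around $p$, so centering does not destroy sparsity.

To bound the error, compare with the deterministic run, whose slopes and signatures we denote by $\bar a_e$ and $\bar\sigma_e$. While the two runs have the same colors, we have $a_e=\lambda_C\bar a_e$ on each color $C$, for some $\lambda_C\neq0$. Thus $w^s$ is the deterministic lift at $\xi^s=(\lambda_C\zeta_C^s)_C$. This follows by induction: $\lambda_C$ is inherited in a split, and at activation it equals $1/(\bar a_e\bar\sigma_e)(\xi^1)$, which is constant on the new color.

Activated indices with proportional signatures receive the same factor $\lambda$, so both runs compare their intervals in the same way. The runs can therefore first disagree only if one of the following nonzero polynomials vanishes:

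- $\bar\sigma_e(\xi^1)$, for an index being activated;
- $\bar\sigma_e(\xi^1)-\bar\sigma_f(\xi^1)$, for a pair being split;
- $\bar\sigma_e(\xi^1)\bar\sigma_f(\xi^2)-\bar\sigma_e(\xi^2)\bar\sigma_f(\xi^1)$, for a pair being activated with nonproportional signatures.

The deterministic run fixes this list. Each index and each pair occurs at most once, so it contains at most $N^2$ polynomials, each of degree at most $2d$.

Each $\lambda_C$ is fixed before $\zeta_C^s$ is drawn. Conditionally on earlier draws, $\xi_C^s$ is therefore uniform on $K$ values. If the runs disagree, complete the list of $\xi$'s with independent uniform draws. The inductive proof of the Schwartz–Zippel lemma [10], conditioning on all but the last draw, uses only this conditional uniformity. Hence each polynomial vanishes with probability at most $2d/K$, and the total error is at most $\delta$.

**Part 3.** In each round, draw two fresh independent points from a distribution with a density on $\prod_CJ_C$, and apply the numerical rules of Part 2. A nonzero analytic function vanishes with probability zero, so each round is correct almost surely. There are at most $k+1$ rounds. □

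The slopes may grow long in exact arithmetic. The following proposition controls this in two settings.

**Proposition 1.** *Let the data be rational polynomials of fixed degree with rational bounds, and let $p=o$.*

1. *If all variables have two finite bounds, the coarsest affine folding is computable in polynomial bit complexity.*
2. *For any bounds and any $B$, one can compute, in time polynomial in $B$ and the input length, an affine folding coarser than every affine folding through $o$ whose slopes have $B$-bit numerators and denominators.*

*Proof.* Whenever a color is activated, divide its slopes by the slope of one member. This only changes the parameter of that color.

In the first case, each variable slope is now, up to sign, a ratio of two interval lengths. Each constraint slope is a ratio of coefficients of polynomials $G_i(x(z))-b_i$, which involve only variable slopes. All numbers have polynomial length.

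In the second case, first join two members $e,f$ of a new color whenever $a_e/a_f$ has a numerator and denominator of at most $2B$ bits. Split the color into connected components, and normalize each as above. Every slope then has $O(NB)$ bits.

By (5) below, $a_e/a_f$ equals the corresponding ratio of slopes in any competing folding in which $e$ and $f$ share a color. So the extra split never separates a color of a $B$-bit folding, and the proof of Theorem 2 still applies to those foldings. □

### 3.6 Uniqueness of the Coarsest Folding

**Lemma 2.** *Let the chart $(\mathcal C,\varphi)$ be coarser than the folding $(\mathcal D,\psi)$. The signatures of $\mathcal C$ have the following properties.*

1. *If $e$ is uncolored in $\mathcal D$, then $\sigma_e=0$.*
2. *If $D\in\mathcal D$ lies in a color of $\mathcal C$, then $\sigma_e$ is constant over $e\in D$.*
3. *If $D\in\mathcal D$ is uncolored in $\mathcal C$, then $\psi_e'(0)\sigma_e$ is constant over $e\in D$.*

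*Proof.* Put $\Theta_D(z)=\theta_D(z_C)$ if $D\subseteq C$, and $\Theta_D(z)=0$ if $D$ is uncolored in $\mathcal C$. The lift of $z$ in $\mathcal C$ equals the lift of $\Theta(z)$ in $\mathcal D$. This proves the first claim.

Let $h_D$ be the common signature of $D$ in $\mathcal D$. In the second case, the chain rule gives $\sigma_e(z)=\theta_D'(z_C)\,h_D(\Theta(z))$. In the third, $\psi_e'(0)\sigma_e(z)=h_D(\Theta(z))$. □

*Proof of Theorem 2.* Let $\mathcal D$ be any affine folding through $p$, with slopes $\alpha_e$. We show that the chart of Algorithm 1 is always coarser than $\mathcal D$. This holds initially, when there are no colors.

Assume it holds at the start of a round. By Lemma 2, splitting separates no color of $\mathcal D$, and no index uncolored in $\mathcal D$ is activated.

Consider a color $D\in\mathcal D$ that the algorithm has not yet colored. Lemma 2 gives one function $h$ with $\sigma_e=h/\alpha_e$ for all $e\in D$. If $h=0$, all of $D$ stays uncolored. Otherwise all of $D$ is activated, and

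$$a_e=\frac{\alpha_e}{\ell(h)},\qquad\frac{I_e-p_e}{a_e}=\ell(h)\,J_D,\qquad a_e\sigma_e=\frac{h}{\ell(h)}.\tag{5}$$

So $D$ is placed inside one new color, and $\theta_D(t)=t/\ell(h)$ is independent of $e$. This completes the induction.

The output is therefore a folding coarser than every affine folding through $p$. Any two foldings with this property are each coarser than the other, which gives uniqueness. The comparison with rescalings follows from Lemma 1. □

### 3.7 Nonlinear Changes of Variables

Algorithm 1 sets each slope to the reciprocal of a partial derivative. Imposing this rule along a whole curve gives a differential equation, and its solution determines the nonlinear change of variables.

*Proof of Theorem 4.* Run Algorithm 1 on analytic charts, changing only the activation of variables.

Let $U$ be the set of uncolored variables with nonzero signature. By analyticity, there is a parameter $\zeta$ with $\sigma_j(\zeta)\ne0$ for all $j\in U$. Freeze the coordinates outside $U$ at their values in $w(\zeta)$, and solve near $t=0$ the analytic system

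$$\gamma_j'(t)=\frac{1}{\partial_jH\bigl(\gamma(t),\,w_{E\setminus U}(\zeta)\bigr)},\qquad\gamma_j(0)=p_j\qquad(j\in U).\tag{6}$$

Each $\gamma_j$ is locally invertible. Declare $j\sim j'$ if the germ $\gamma_j\circ\gamma_{j'}^{-1}$ extends to a regular analytic map from $I_{j'}$ onto $I_j$. This is an equivalence relation, and its classes become the new variable colors.

In each class choose a member $j_0$. Let $\chi_j$ be the extension of $\gamma_j\circ\gamma_{j_0}^{-1}$, and set $\varphi_j(t)=\chi_j(p_{j_0}+t)$ on $I_{j_0}-p_{j_0}$.

As before, the process stops at a folding. We must show that it stays coarser than any given analytic folding $(\mathcal D,\psi)$ through $p$. Splitting and the activation of constraints are covered by the proof of Theorem 2.

By Lemma 2, $U$ is a union of colors $D\in\mathcal D$, and $h_D(\Theta(\zeta))\ne0$ for each of them. The folding identities of $\mathcal D$ extend analytically to a full neighborhood of $\Theta(\zeta)$. In that neighborhood, solve

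$$\tau_D'=1/h_D(\tau),\qquad\tau_D(0)=0\qquad(D\subseteq U),$$

with the remaining coordinates of $\tau$ frozen at their values in $\Theta(\zeta)$.

Since $\psi_j'\,\partial_jH=h_D$, the functions $\psi_j\circ\tau_D$ solve (6). Uniqueness for (6) gives $\gamma_j=\psi_j\circ\tau_D$. Thus, for $j,j'\in D$,

$$\gamma_j\circ\gamma_{j'}^{-1}=\psi_j\circ\psi_{j'}^{-1}$$

as germs. The right side is a regular analytic map from $I_{j'}$ onto $I_j$, so $j\sim j'$.

By the identity theorem, $\varphi_j\circ\varphi_{j'}^{-1}=\psi_j\circ\psi_{j'}^{-1}$ on all of $I_{j'}$. Equivalently, $\psi_j^{-1}\circ\varphi_j$ is independent of $j\in D$. This completes the induction. Uniqueness follows as before, and Lemma 1 gives the last assertion. □

This construction includes a test for analytic continuation, for which we claim no algorithm. Its reduced problem may also be nonconvex, although Theorem 1 rules out local minima that are not global.

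*Proof of Theorem 5.* **Part 1.** Here $H=c^\top x+y^\top(Ax-b)$. For each variable color $T$, choose two distinct points $s_T,t_T$ in its transformed interval. Take both endpoints if the interval is bounded. Let $s_T$ be the endpoint if it is a half-line, and let $s_T=0$ if it is $\mathbb R$.

Replace each $\varphi_j$, $j\in T$, by the affine map that agrees with it at $s_T$ and $t_T$. Keep the constraint factors $r_i$. The result is a rescaling.

The variable condition says that $\varphi_j'(z_T)\,(c+A^\top y(z))_j$ is constant over $j\in T$. The second factor does not depend on $z_T$. Integrating from $s_T$ to $t_T$ gives the same condition for the new slopes.

The constraint condition says that $r_i(Ax-b)_i$ is constant on each constraint color at every lifted point $x$. These equations are affine in $x$, and every new lifted point lies in the affine hull of the old ones. So this condition is preserved too.

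**Part 2.** By Lemma 1, the coloring is a folding through $p$. Translate so that $p=0$. Fix a variable color $T$, and reflect its coordinates so that $\varphi_j'>0$ for all $j\in T$. Let $R$ be the resulting principal submatrix of $Q$ on $T$, and write $\varphi=(\varphi_j)_{j\in T}$.

Setting all other parameters to zero, including the multipliers, gives a function $h$ with

$$\varphi_j'(t)\,(R\varphi(t))_j=h(t)\qquad(j\in T).$$

For $t>0$ we have $R\varphi(t)\ne0$, so $h(t)\ne0$. Summing over $j$ shows that $|T|h$ is the derivative of $\frac12\varphi^\top R\varphi$. Hence $h>0$ on $(0,\infty)$.

Choose $v>0$ satisfying (4) for $R$, and put

$$\eta(t)=\Bigl(2\int_0^th\Bigr)^{1/2}v.$$

For $t>0$, we have $\eta_j'>0$ and $\eta_j'(R\eta)_j=h$. Therefore

$$\frac{d}{dt}\,\frac12(\varphi-\eta)^\top R(\varphi-\eta)=h\sum_{j\in T}(\varphi_j'-\eta_j')\Bigl(\frac1{\varphi_j'}-\frac1{\eta_j'}\Bigr)\le0.$$

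The quadratic form is nonnegative and vanishes at $t=0$, so $\varphi=\eta$ for $t\ge0$. The same argument applies to $-\varphi(-t)$, with the same $v$.

Thus $\varphi(t)=\theta(t)v$ for a single regular map $\theta$. Using $\theta(t)$ as the parameter of $T$ makes its maps affine. It multiplies all signatures in $T$ by a common factor, so the folding conditions are preserved. Doing this for each variable color proves the claim. □

## 4 Future Work

- **Bit complexity.** Is the coarsest affine folding computable in polynomial bit complexity when some bounds are infinite? In that case, Proposition 1 competes only with scale factors of bounded length.
- **Effective nonlinear refinement.** For which polynomial programs can the continuation test in Theorem 4 be decided efficiently?
- **Floating-point data.** Algorithm 1 distinguishes zero from nonzero exactly. A version with tolerances would need an error analysis and tests on benchmark instances.

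## 5 Conclusion

Color refinement does not require a search for good units. Assigning each scale when the corresponding signature first becomes nonzero, and deleting the indices for which this never happens, matches or beats every rescaling at once. For polynomial programs of fixed degree, this takes a near-linear number of arithmetic operations. The same rule, read as a differential equation, determines the coarsest analytic folding through a base point.
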